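\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ta}{\dot{\alpha}}
\newcommand{\weff}{\omega_{\mathrm{eff}}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\par\smallskip}

\title{On Doubly Robust Estimation for the Relative Risk\\ and Risk Difference: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double robustness theorem of Richardson, Robins and Wang for the relative risk and risk difference was proved by separate calculations for each effect measure and each nuisance model. We replace these calculations by one identity. The same identity gives regularity of the estimator and settles when its estimating equation has a unique root. Uniqueness fails for some weights, and we determine those for which it holds whatever the covariate distribution. They include the naive and efficient weights. The accompanying efficiency theorems also receive short proofs.
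\end{abstract}

\section{Introduction}

The relative risk (RR) and the risk difference (RD) compare the probability of a binary outcome $Y$ at the two levels of a binary exposure $A$. Given covariates $V$, write $p_a(v)=P(Y=1\mid A=a,V=v)$, so that
\[
\mathrm{RR}(v)=p_1(v)/p_0(v),\qquad \mathrm{RD}(v)=p_1(v)-p_0(v).
\]
\citet{rrw}, henceforth RRW, pair a model for either measure with a nuisance model for the odds product. Their main theorem (Theorem 3.2) concerns an estimating equation that also involves a propensity score model and a weight $\omega(V)$. It asserts that if either nuisance model is correct, then the limiting equation has the true parameter as its only root, and the estimator is regular and asymptotically linear (RAL).

The equation is an instance of g-estimation \citep{robins94,rr01}, and the short argument for its unbiasedness is well known; see \citet[\S3.2]{vj}. Related estimators of risk ratios are studied by \citet{tt}, \citet{dv} and \citet{yin}, and an instrumental variable version by \citet{wang}. The only argument for uniqueness in this model that we know of is that of RRW. Their proof can be improved in three respects.

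\begin{enumerate}
\item[\bf (I)] {\bf Case analysis}: unbiasedness is checked for each nuisance model. Then, for each effect measure, the conditional mean of the estimating function is differentiated and its limits at $\pm\infty$ are signed. Three of these four limits are split again by nuisance model.
\item[\bf (II)] {\bf Averaging over covariates}: these calculations give uniqueness within each stratum of $V$, whereas the estimator solves an equation averaged over strata. Averaging can create roots \citep{dl}, and here it does so even for $\omega\equiv1$.
\item[\bf (III)] {\bf Consistency and regularity}: the asymptotic claims are referred to \citet[Theorem 5.21]{vdv}, which assumes consistency and does not address regularity.
\end{enumerate}

Our starting point is that, for either measure, the secant slope of the estimating function is a scalar of fixed sign times a fixed rank-one matrix. Combined with the usual bias formula, this gives one identity, \eqref{key}, that replaces everything in (I). Taking the determinant of the mean slope resolves (II), and leads to consistency. Differentiating the identity along a path gives regularity.

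Section 2 recalls the model and Section 3 states the theorems, numbered as in RRW. Section 4 shows that our condition on the weight is needed, and Section 5 concludes. Proofs are in the appended supplementary materials.

\section{Nuisance model specification}

Let $\theta$ be $\log\mathrm{RR}$ or $\operatorname{arctanh}\mathrm{RD}$, let $\phi=\logit p_0+\logit p_1$ be the log odds product, and let $e(V)=P(A=1\mid V)$. We assume throughout that $e,p_0,p_1\in(0,1)$ almost surely. For known vector functions $W,Z,X$ of $V$, the models are
\begin{align}
\theta(V)&=\alpha^TW,\qquad \alpha\in\mathbb R^d,\label{target}\\
\phi(V)&=\beta^TZ,\label{op}\\
\logit e(V)&=\gamma^TX.\label{ps}
\end{align}
Model \eqref{target} always holds, with true value $\ta$. We call \eqref{op} and \eqref{ps} working models 1 and 2. The \emph{union model} consists of the laws under which at least one of them is also correct.

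As RRW observe, $(p_0,p_1)\mapsto(\theta,\phi)$ is a diffeomorphism from $(0,1)^2$ onto $\mathbb R^2$. This follows from monotonicity, as in \citet{yin}. Each level set of $\theta$ is a segment of positive slope, along which $\phi$ increases strictly from $-\infty$ to $\infty$, so the map is bijective. Its Jacobian is nonsingular because the partial derivatives of $\theta$ have opposite signs while those of $\phi$ are positive. Thus \eqref{target} and \eqref{op} define smooth risks $p_a(V;\alpha,\beta)$, and $\partial p_0/\partial\phi>0$.

\section{Semiparametric estimation}

We observe $n$ independent copies of $(V,A,Y)$, with empirical mean $\Pn$. Put $H(\alpha)=h(\alpha^TW)$, where
\[
h(x)=Y\exp(-Ax)\quad\text{for the RR},\qquad h(x)=Y-A\tanh x\quad\text{for the RD}.
\]
Let $\nu_a=\operatorname{Var}\{H(\ta)\mid A=a,V\}$. Let $\kappa=p_0$ for the RR and $\kappa=1-\mathrm{RD}^2$ for the RD. When discussing efficiency we assume, as usual, that the submodels $t\mapsto(\ta+tu,\phi+tq)$, with $u\in\mathbb R^d$ and $q(V)$ bounded, are differentiable in quadratic mean.

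\begin{theorem}\label{thm:score}
In the model restricted only by \eqref{target}, the efficient score for $\alpha$ is
\[
S^*=\weff\,(A-e)\{H(\ta)-p_0\},\qquad \weff=\frac{\kappa W}{(1-e)\nu_1+e\nu_0}.
\]
If $e,p_0\in(\sigma,1-\sigma)$ for some $\sigma>0$, then $|S^*|\le\sigma^{-3}|W|$, so $S^*$ is bounded when $W$ is.
\end{theorem}

Boundedness of $W$ is tacit in RRW. It is needed, since $|S^*|$ is proportional to $|W|$ when $e=p_0=p_1=1/2$.

To define the estimator, collect the parameters of the two preliminary fits in $\xi=(\xi_1,\xi_2)$. Here $\xi_1$ is the pair of coefficient vectors in \eqref{target}--\eqref{op}, and $\xi_2=\gamma$. Write $p_\xi=p_0(V;\xi_1)$ and $e_\xi=e(V;\xi_2)$. Let $T_1(\xi_1)$ be the likelihood score of model \eqref{target}--\eqref{op}, and let $T_2(\xi_2)=X(A-e_\xi)$. Given solutions $\widehat\xi_j$ of $\Pn T_j(\xi_j)=0$, the estimator $\widehat\alpha$ solves
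\begin{equation}\label{ee}
\Pn U(\alpha;\widehat\xi)=0,\qquad
U(\alpha;\xi)=c(V;\xi)\,\omega(V)\,(A-e_\xi)\{H(\alpha)-p_\xi\}.
\end{equation}
The weight $\omega$ takes values in $\mathbb R^d$, and the scalar $c>0$ is continuously differentiable in $\xi$. RRW's theorem has $c\equiv1$. We include $c$ to cover the estimated efficient weight, which has the form $c(V;\widehat\xi)W$.

RRW assume standard regularity conditions without listing them. We use the following.
\begin{enumerate}
\item[(R1)] For $j=1,2$, $\widehat\xi_j\to\xi_j^*$ in probability, where $ET_j(\xi_j^*)=0$ and $J_j=E\,\partial T_j(\xi_j^*)/\partial\xi_j^T$ is nonsingular. If working model $j$ is correct, $\xi_j^*$ is its true parameter.
\item[(R2)] $U(\ta;\xi^*)$ and $T_j(\xi_j^*)$ are square integrable. For $\xi$ near $\xi^*$ and $\alpha$ in any bounded set, $U$, $T_j$ and their first derivatives have an integrable envelope.
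\end{enumerate}
The probability limit of \eqref{ee} is then $EU(\alpha;\xi^*)=0$. Nonsingularity of the $J_j$ implies that each of $W,Z,X$ has linearly independent components. With omitted arguments set to $(\ta,\xi^*)$, define
\[
\tau=-E\frac{\partial U}{\partial\alpha^T},\qquad
B_j=E\frac{\partial U}{\partial\xi_j^T},\qquad
\widetilde U=U-B_1J_1^{-1}T_1-B_2J_2^{-1}T_2 .
\]
Finally, for $d$ independent copies $(\omega_i,W_i)$ of $(\omega,W)$, let
\[
\Delta=\det(\omega_1,\dots,\omega_d)\det(W_1,\dots,W_d).
\]
Call $\omega$ \emph{compatible} if exactly one of the events $\{\Delta>0\}$ and $\{\Delta<0\}$ has positive probability. Every weight $b(V)W$ with scalar $b>0$ is compatible, since then $\Delta=\det(W_1,\dots,W_d)^2\prod_ib(V_i)$ and the support of $W$ spans $\mathbb R^d$. This covers the naive and efficient weights used by RRW.

\begin{theorem}\label{thm:dr}
Suppose that the law belongs to the union model and that {\rm(R1)} and {\rm(R2)} hold. Let $\omega$ be any weight.
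\begin{enumerate}
\item[\rm(a)] $EU(\ta;\xi^*)=0$. In almost every stratum with $\omega(V)\ne0$, the equation $E\{U(\alpha;\xi^*)\mid V\}=0$ holds if and only if $\alpha^TW=\ta^TW$.
\item[\rm(b)] If $\tau$ is nonsingular, every consistent solution of \eqref{ee} is RAL in the union model, with influence function $\tau^{-1}\widetilde U$.
\item[\rm(c)] If $\omega$ is compatible, $\ta$ is the only solution of $EU(\alpha;\xi^*)=0$ in $\mathbb R^d$, and $\tau$ is nonsingular. With probability tending to one, \eqref{ee} has exactly one solution. This solution is consistent, and so RAL with influence function $\tau^{-1}\widetilde U$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) contain what RRW's argument establishes, for all weights. Part (c) is their full assertion, which is false without a condition on $\omega$ (Section 4). No part needs their uniform positivity assumption $e,p_0\in(\sigma,1-\sigma)$. Part (b) uses (R2) only for $\alpha$ near $\ta$.
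\end{remark}

\begin{remark}
Compatibility is a distributional version of the sign condition on minors that governs injectivity of generalized polynomial maps; see \citet{cgs} and \citet[Theorem 1.5 and \S2.4]{muller}. We borrow that idea, and use the determinant formula of \citet{andreief} in place of the Cauchy--Binet formula. The local construction of a consistent root follows the idea of \citet{foutz}. Checking regularity through a pathwise derivative is standard \citep{newey}.
\end{remark}

\begin{theorem}\label{thm:eff}
Use the weight $\weff$ evaluated at $\widehat\xi$, and assume {\rm(R1)} and {\rm(R2)}. If both working models are correct, $\widehat\alpha$ attains the semiparametric variance bound of the union model, which equals $\{E(S^*S^{*T})\}^{-1}$.
\end{theorem}

\section{Application to incompatible weights}

Let $V$ equal $1$ or $-2$ with probabilities $3/5$ and $2/5$. Take $W=V$, $Z=X=1$, $c=\omega=1$ and $e=p_0=p_1=1/2$. Both working models are correct, $\ta=0$, and (R1), (R2) and uniform positivity hold. For the RR, with $x=\exp(-\alpha)$,
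\[
EU(\alpha;\xi^*)=\tfrac18E\{\exp(-\alpha V)-1\}=\frac{(x-1)(3x^2-2x-2)}{40x^2}.
\]
For the RD, with $y=\tanh\alpha$,
\[
EU(\alpha;\xi^*)=-\tfrac14E\tanh(\alpha V)=\frac{y(1-3y^2)}{20(1+y^2)}.
\]
In both cases $\tau\neq0$, yet there are false roots, at $x=(1+\sqrt7)/3$ and at $y=\pm1/\sqrt3$. The functions change sign there, so \eqref{ee} has inconsistent solutions. The usual regularity conditions therefore do not imply uniqueness.

More generally, compatibility is the weakest condition that guarantees uniqueness for all covariate distributions with given null sets.

\begin{proposition}\label{prop}
Let $c\equiv1$, and suppose that $\omega$ is not compatible under some distribution of $V$. Then there is an equivalent distribution of $V$ under which, with $e=p_0=p_1=1/2$ and hence $(\ta,\xi^*)=0$, the equation $EU(\alpha;\xi^*)=0$ has a nonzero root.
\end{proposition}

\section{Discussion}

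The double robustness argument rests on two properties of the transformed outcome. Its mean given $(A,V)$ is $p_0$ at the true parameter, and it is monotone in the linear predictor for exposed units and constant for the others. Both effect measures have these properties, so no cases arise. The odds product serves only to supply a smooth parameterization of the risks.

In practice, part (c) means that with the naive or efficient weight there is, in large samples, no choice to make among roots of \eqref{ee}. It makes no such claim for the preliminary likelihood equations, whose solutions are governed by (R1).

\begin{thebibliography}{99}\small
\bibitem[Andr\'eief(1886)]{andreief} Andr\'eief, C. (1886). Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions. \emph{M\'em. Soc. Sci. Phys. Nat. Bordeaux} (3), 2:1--14.
\bibitem[Craciun et al.(2010)]{cgs} Craciun, G., Garc\'ia-Puente, L., and Sottile, F. (2010). Some geometrical aspects of control points for toric patches. In \emph{Mathematical Methods for Curves and Surfaces}, 111--135. Springer.
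\bibitem[Dom\'inguez and Lobato(2004)]{dl} Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica}, 72:1601--1615.
\bibitem[Dukes and Vansteelandt(2018)]{dv} Dukes, O. and Vansteelandt, S. (2018). A note on G-estimation of causal risk ratios. \emph{Am. J. Epidemiol.}, 187:1079--1084.
\bibitem[Foutz(1977)]{foutz} Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. \emph{J. Amer. Statist. Assoc.}, 72:147--148.
\bibitem[M\"uller et al.(2016)]{muller} M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., and Dickenstein, A. (2016). Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. \emph{Found. Comput. Math.}, 16:69--97. arXiv:1311.5493.
\bibitem[Newey(1990)]{newey} Newey, W. K. (1990). Semiparametric efficiency bounds. \emph{J. Appl. Econometrics}, 5:99--135.
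\bibitem[Richardson et al.(2017)]{rrw} Richardson, T. S., Robins, J. M., and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. \emph{J. Amer. Statist. Assoc.}, 112:1121--1130. arXiv:1510.02430.
\bibitem[Robins(1994)]{robins94} Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods}, 23:2379--2412.
\bibitem[Robins and Rotnitzky(2001)]{rr01} Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer''. \emph{Statist. Sinica}, 11:920--936.
\bibitem[Tchetgen Tchetgen(2013)]{tt} Tchetgen Tchetgen, E. (2013). Estimation of risk ratios in cohort studies with a common outcome: a simple and efficient two-stage approach. \emph{Int. J. Biostat.}, 9:251--264.
\bibitem[van der Laan and Rose(2011)]{vdlr} van der Laan, M. J. and Rose, S. (2011). \emph{Targeted Learning}. Springer.
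\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vansteelandt and Joffe(2014)]{vj} Vansteelandt, S. and Joffe, M. (2014). Structural nested models and G-estimation: the partially realized promise. \emph{Statist. Sci.}, 29:707--731.
\bibitem[Wang et al.(2020)]{wang} Wang, L., Zhang, Y., Richardson, T. S., and Robins, J. M. (2020). Estimation of local treatment effects under the binary instrumental variable model. arXiv:2007.14458.
\bibitem[Yin et al.(2019)]{yin} Yin, J., Richardson, T. S., and Wang, L. (2019). Multiplicative effect modeling: the general case. arXiv:1906.00558.
\end{thebibliography}

\clearpage
\begin{center}{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:score}}

RRW take the RR case from \citet[\S A.15]{vdlr} and compute a projection for the RD. We verify both at once. This section is not used in the proof of Theorem \ref{thm:dr}.

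Write $\varepsilon=H(\ta)-p_0=\lambda_A(Y-p_A)$, where $\lambda_a=p_0/p_a$ for the RR and $\lambda_a=1$ for the RD. Then $\nu_a=\lambda_a^2p_a(1-p_a)$. Denote derivatives along a submodel by primes. Differentiating the definition of $\theta$ gives $\lambda_1p_1'=p_0'+\kappa\theta'$, so the score of $Y$ given $(A,V)$ is
\[
\frac{p_A'(Y-p_A)}{p_A(1-p_A)}=(p_0'+A\kappa W^T\alpha')\,\frac{\varepsilon}{\nu_A}.
\]
Thus every nuisance score is a function of $(A,V)$ plus a term $b(V)\varepsilon/\nu_A$. Since $\partial p_0/\partial\phi>0$, truncation shows that every square-integrable term of the latter form is a limit of scores for bounded perturbations of $\phi$.

The function $S^*$ is conditionally orthogonal to both kinds of term:
\[
E(S^*\mid A,V)=0,\qquad E(S^*\varepsilon/\nu_A\mid V)=\weff E(A-e\mid V)=0.
\]
Also $(A-e)\nu_A=A\{(1-e)\nu_1+e\nu_0\}-e\nu_0$, whence
\[
S^*=(A\kappa W-e\nu_0\weff)\,\varepsilon/\nu_A .
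\]
So the score for $\alpha$ is $S^*$ plus a vector of terms $b(V)\varepsilon/\nu_A$. By conditional orthogonality both summands are square integrable. Hence $S^*$ is the residual of that score after projection on the nuisance tangent space.

For the bound in the RR case, $\weff=p_1W/\{(1-e)p_0(1-p_1)+e(1-p_0)p_1\}$. The denominator is at least $\sigma^2$, and $p_1|\varepsilon|\le1$. In the RD case, $\kappa|\varepsilon|\le1$ and $e\nu_0\ge\sigma^3$. \qed

\section{Proof of Theorem \ref{thm:dr}}

\step{Proof of (a): the identity}
For either measure, $h'\le0$, with $h'=0$ if $A=0$ and $h'<0$ if $A=Y=1$. Hence, for any $\alpha,\bar\alpha,\xi$,
\begin{equation}\label{slope}
U(\alpha;\xi)-U(\bar\alpha;\xi)=-R\,\omega W^T(\alpha-\bar\alpha),
\end{equation}
where the scalar
\[
R=-c\,(A-e_\xi)\int_0^1h'\{\bar\alpha^TW+x(\alpha-\bar\alpha)^TW\}\,dx
\]
is nonnegative, and positive if $A=Y=1$. Model \eqref{target} says that $E\{H(\ta)\mid A,V\}=p_0$. Taking $\bar\alpha=\ta$ therefore gives
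\begin{equation}\label{key}
E\{U(\alpha;\xi)\mid V\}=\omega\,\bigl\{c\,(e-e_\xi)(p_0-p_\xi)-E(R\mid V)\,W^T(\alpha-\ta)\bigr\}.
\end{equation}
In the union model the first term vanishes at $\xi^*$. Since $E(R\mid V)>0$, this proves (a).

\step{Proof of (b): asymptotic linearity}
Empirical means of functions that are continuous in a parameter ranging over a compact set, and have an integrable envelope, converge uniformly to their expectations \citep[Example 19.8]{vdv}. By (R2) this applies to $U$, $T_j$ and their derivatives near $(\ta,\xi^*)$. The mean value theorem, applied row by row, gives
\begin{align*}
0&=\Pn T_j+\{J_j+o_p(1)\}(\widehat\xi_j-\xi_j^*),\\
0&=\Pn U-\{\tau+o_p(1)\}(\widehat\alpha-\ta)+\textstyle\sum_j\{B_j+o_p(1)\}(\widehat\xi_j-\xi_j^*).
\end{align*}
Both $U$ and $T_j$ have mean zero and finite variance. Substituting the first line into the second yields $\widehat\alpha-\ta=\Pn\psi+o_p(n^{-1/2})$, with $\psi=\tau^{-1}\widetilde U$.

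\step{Proof of (b): regularity}
Let $P_t$ be a path in the union model, with target parameter $\alpha_t$, that is differentiable in quadratic mean at $P_0=P$ with score $s$. By Le Cam's third lemma \citep[Example 6.7 and Lemma 25.14]{vdv}, $\sqrt n(\widehat\alpha-\ta)$ converges under $P_{x/\sqrt n}$ to $N\{xE(\psi s),E(\psi\psi^T)\}$. So it suffices to show that $(\alpha_t-\ta)/t\to E(\psi s)$. By passing to subsequences, we may assume that one working model $j$ is correct for all $t\ne0$.

If $L_t$ is the density of the $P$-absolutely continuous part of $P_t$, then $(L_t-1)/t\to s$ in $L^1(P)$. Moving from $P$ to $P_t$ multiplies the four positive probabilities of $(A,Y)$ given $V$ by $L_t/E(L_t\mid V)$. They are therefore differentiable at $0$ in $P$-probability, with logarithmic derivative $s-E(s\mid V)$. Hence $\theta$, $\phi$ and $\logit e$ are also differentiable in probability. The span of finitely many linearly independent random variables is closed under convergence in probability, and such convergence is convergence of the coefficients. It follows that model $j$ holds under $P$, and that the true parameters under $P_t$ satisfy
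\[
(\alpha_t,\xi_{jt})=(\ta,\xi_j^*)+t(\alpha',\xi_j')+o(t)
\]
for some $(\alpha',\xi_j')$.

Let $\xi_t$ be $\xi^*$ with block $j$ replaced by $\xi_{jt}$. Then $E_t\{U(\alpha_t;\xi_t)\mid V\}=0$ by \eqref{key}, and $E_t\{T_j(\xi_{jt})\mid V\}=0$ because $T_j$ is a conditional score. Each is a sum of four terms, so we may differentiate by the product rule. The term $E(s\mid V)$ drops out because $U$ and $T_j$ have conditional mean zero. Averaging under $P$ gives
\[
E(Us)-\tau\alpha'+B_j\xi_j'=0,\qquad E(T_js)+J_j\xi_j'=0 .
\]
For the other block $k$, \eqref{key} shows that $EU(\ta;\xi)$ stays zero as $\xi_k$ varies with $\xi_j=\xi_j^*$, so $B_k=0$. Thus $E(\widetilde Us)=E(Us)-B_jJ_j^{-1}E(T_js)=\tau\alpha'$, as required.

\step{Proof of (c): uniqueness}
For any law $Q$ under which $R\omega W^T$ is integrable, and $d$ independent draws from $Q$, Andr\'eief's formula reads
\begin{equation}\label{det}
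\det E_Q(R\,\omega W^T)=\frac1{d!}\,E_Q(R_1\cdots R_d\,\Delta).
\end{equation}
To see this, use the $i$th draw to represent the $i$th column. By multilinearity the left side is the mean of $R_1\cdots R_d\det(\omega_1,\dots,\omega_d)\prod_i(W_i)_i$. Averaging over the $d!$ relabelings of the draws gives the right side.

Suppose, say, that $\Delta\ge0$ almost surely. The event that $\Delta>0$ and all $d$ draws have $A=Y=1$ has positive probability under $P$. On that event $R_1\cdots R_d\Delta>0$, whatever $\alpha,\bar\alpha,\xi$ may be.

First take $Q=P$ and $\xi=\xi^*$, where (R2) gives integrability. Then \eqref{det} is positive, so \eqref{slope} shows that $\alpha\mapsto EU(\alpha;\xi^*)$ is injective. The case $\alpha=\bar\alpha=\ta$ shows that $\tau$ is nonsingular.

Next take $Q=\Pn$. The right side of \eqref{det} is almost surely a sum of nonnegative terms, since tuples with a repeated observation have $\Delta=0$. With probability tending to one, the event above occurs for one of $\lfloor n/d\rfloor$ disjoint blocks of observations. In that case $\alpha\mapsto\Pn U(\alpha;\widehat\xi)$ is injective too.

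\step{Proof of (c): existence and consistency}
Let $F_n(\alpha)=\alpha+\tau^{-1}\Pn U(\alpha;\widehat\xi)$. By (a) and the uniform convergence used in (b), $F_n(\ta)\to\ta$ in probability. Likewise the derivative of $F_n$ converges uniformly near $\ta$ to a continuous function that vanishes at $\ta$. So, with probability tending to one, $F_n$ is a $\tfrac12$-contraction of a small fixed closed ball about $\ta$ into itself. Its fixed point solves \eqref{ee} and lies within $2|F_n(\ta)-\ta|=o_p(1)$ of $\ta$. By injectivity it is the only solution, and (b) applies. \qed

\section{Proof of Theorem \ref{thm:eff}}

Theorem \ref{thm:dr}(c) applies with $\omega=W$. When both working models are correct, \eqref{key} gives $B_1=B_2=0$, so $\widetilde U=U=S^*$. Since $-E\{h'(\ta^TW)\mid A=1,V\}=\kappa$ and $E\{(A-e)^2\nu_A\mid V\}=e(1-e)\{(1-e)\nu_1+e\nu_0\}$,
\[
\tau=E\{e(1-e)\kappa\,\weff W^T\}=E(S^*S^{*T}).
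\]
The asymptotic variance is therefore $\tau^{-1}$.

The submodels $(\ta+tu,\phi+tq)$ leave $e$ unchanged, so they lie in the union model. Their scores form a linear space whose closure contains the components of $\tau^{-1}S^*$, by Section S1. By Section S2, the derivative of $\alpha$ along a submodel with score $s$ is $E(\tau^{-1}S^*s)$. Under these two conditions the convolution theorem \citep[Theorem 25.20]{vdv} states that the limit law of every regular estimator is $N(0,\tau^{-1})$ convolved with some probability distribution. Hence $\widehat\alpha$ attains the bound. \qed

\section{Proof of Proposition \ref{prop}}

Let $r_0=(1+|\omega|+|W|)^{-2}$. On the convex set of positive functions $r(V)$ with $r/r_0$ bounded, define $M(r)=E(r\omega W^T)$. We first find a singular $M(r)$.

If $\Delta=0$ almost surely, \eqref{det} with $r_0$ in place of $R$ shows that $M(r_0)$ is singular. Otherwise $\Delta$ takes both signs on $d$-tuples of points $(o_i,w_i)$ in the support of $(\omega,W)$. For such a tuple, let $N_i$ be the event that $(\omega,W)$ is within $\delta$ of $(o_i,w_i)$, and put $r=\delta r_0+\sum_i1_{N_i}/P(N_i)$. As $\delta\to0$, $M(r)$ tends to $\sum_io_iw_i^T$, whose determinant is the value of $\Delta$ at the tuple. So $\det M$ takes both signs, and vanishes at some $r$ by the intermediate value theorem.

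Choose $u\ne0$ with $M(r)u=0$, and set $e=p_0=p_1=1/2$. By \eqref{key}, $E\{U(u;0)\mid V\}=-k\,\omega W^Tu$. Here, with $x=u^TW$, we have $k=\{1-\exp(-x)\}/(8x)$ for the RR and $k=\tanh(x)/(4x)$ for the RD, extended continuously at $x=0$. In both cases $0<1/k\le8(1+|x|)$, so $r/k$ and $|\omega|r/k$ are bounded. Reweight the distribution of $V$ by a density proportional to $r/k$. Under the new law $U(u;0)$ is integrable by \eqref{slope}, and its mean is a multiple of $M(r)u=0$. \qed

\end{document}
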